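# On the Limits of Equivalence between Regularizations for Improving DNN Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guo, Chen, Chen and Zhang proved that Jacobian and cross-Lipschitz regularization are equivalent for single-layer binary classifiers. They also showed that input-gradient and curvature regularization differ from these two only by a confidence factor. This paper determines how far the equivalence extends to all four methods. On $N$ training instances, a Jacobian-regularized model with a refitted temperature and bias minimizes either confidence-weighted objective to within a factor $\tilde O(\sqrt N)$. An example in the plane shows that this factor is attained. Our main result is that no efficient method does better: for both objectives and every fixed regularization strength, approximation within $N^{1/2-\epsilon}$ is NP-hard.

**Index Terms**—Adversarial robustness, regularizations, prediction confidence, hardness of approximation

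## 1 Introduction

Deep neural networks (DNNs) can be fooled by small perturbations of their inputs, and defending them by adversarial training is expensive. A popular alternative is to penalize derivatives with respect to the input. Examples include the Jacobian [2], cross-Lipschitz [3], input-gradient [4] and curvature [5] regularizations.

Guo et al. [1] put these four methods in a common form. In binary classification, each is essentially a squared cross-Lipschitz constant multiplied by a function of the prediction probability. That function is constant for the first two methods, which are exactly equivalent for single-layer perceptrons [1, Prop. 3.4]. For the other two, a discrepancy was observed in experiments, but its size was left undetermined.

In this paper we determine its worst-case size for single-layer perceptrons. We ask how well a model trained with one regularizer can do on the objective of another. Our contributions are:

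- We extend the equivalence approximately to all four methods. If the optimal input-gradient or curvature objective is $T$, then Jacobian regularization followed by recalibration attains $\tilde O(T^2)$. The resulting ratio is $\tilde O(\sqrt N)$.
- We construct planar data on which this ratio is attained. The lower bound is unconditional and also covers adversarial training.
- We prove that the exponent $1/2$ is optimal among all polynomial-time methods, for both regularizers, unless P = NP. Even when $T\le N^{1/2+\epsilon}$, it is NP-hard to improve appreciably on the value $N\log 2$ of the zero model.

## 2 Regularizations and Their Training Problems

### 2.1 Objectives and Important Notations

Let $(\mathbf x_i,y_i)$, $1\le i\le N$, be rational instances with labels $y_i\in\{\pm1\}$. A single-layer classifier with logits $\mathbf v_\pm^T\mathbf x+b_\pm$ is described by the differences $\theta=(\mathbf v,b)=(\mathbf v_+-\mathbf v_-,\,b_+-b_-)$. We write

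$$\nu=\|\mathbf v\|_2,\qquad m_i=y_i(\mathbf v^T\mathbf x_i+b),\qquad p_i=\frac1{1+e^{-m_i}}.$$

The total cross-entropy loss is $\mathcal L=\sum_i\ell(m_i)$, where $\ell(m)=\log(1+e^{-m})$. An instance with margin $m_i\le0$ counts as an error.

By [1, Lemma 3.2], the input-gradient and input-Hessian of the $i$-th loss satisfy $\|\nabla\|_2^2=(1-p_i)^2\nu^2$ and $\|H\|_2=p_i(1-p_i)\nu^2$. The objectives are therefore

$$J_\alpha=\mathcal L+\alpha\nu^2,\qquad F_\nabla=\mathcal L+\lambda\nu^2\sum_i(1-p_i)^2,\qquad F_H=\mathcal L+\lambda\nu^2\sum_ip_i(1-p_i).$$

The convex objective $J_\alpha$ represents both the cross-Lipschitz and the Jacobian regularization. Indeed, the squared Frobenius norm of the Jacobian is $(\nu^2+\|\mathbf v_++\mathbf v_-\|_2^2)/2$, and its second term can be set to zero.

On separable data, linear programming and scaling drive $F_\nabla$ and $F_H$ to zero. We therefore consider *non-separable* data, on which every model makes an error. Let $F$ denote either $F_\nabla$ or $F_H$, and let $T$ be its minimum. Then $\log2\le T\le F(0)=N\log2$.

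A *recalibration* of $(\mathbf v,b)$ is a model $c\,(\mathbf v,b+\beta)$ with $c\ge0$, as in Platt scaling [6].

### 2.2 Related Results

The penalty in $F_H$ is also the quadratic additive-noise regularizer of Wager, Wang and Liang [7]. They noted its non-convexity but met no major difficulty with it in practice. Helmbold and Long [8] separated the exact dropout criterion, which is convex, from weight decay. Our planar example uses a high-leverage outlier, an idea of Long and Servedio [9].

The closest hardness results concern other objectives. Karnin et al. [10] ruled out an approximation scheme for finding the hyperplane furthest from a set of points. Arora et al. [11] proved that minimizing the errors of a halfspace is NP-hard within every constant factor, with larger factors under a stronger assumption. We need a polynomial gap matched to both the size of the instance and the loss of its errors, so we give direct reductions. We know of no earlier approximation guarantee or hardness result for $F_\nabla$ or $F_H$.

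## 3 Equivalence in Binary Classification

### 3.1 What Jacobian Regularization Achieves

The confidence factors can be arbitrarily small, so they admit no pointwise comparison with a constant. Nevertheless, the optimal values can be compared.

**Proposition 3.1** (An approximate equivalence). *For every $\lambda>0$ and every non-separable data set with $N\ge30$, the following hold.*

*(a) We have $J_{\lambda/4}\le F_\nabla\le J_{\lambda/4}+J_{\lambda/4}^2$. Hence the minimizer of $J_{\lambda/4}$ has $F_\nabla\le T+T^2$.*

*(b) For some $r\in\{1,\dots,N\}$, the minimizer of $J_\alpha$ with $\alpha=\lambda N^{-r-2}$ has a recalibration with $F_H=O(T^2\log N)$.*

*(c) For rational $\lambda$, one can minimize $F_\nabla$ within a factor $O(\sqrt N)$, and $F_H$ within a factor $O(\sqrt{N\log N})$, in polynomial time.*

*All implied constants are absolute.*

The proof is in Appendix A. For (b), a model with small loss has few instances near its boundary. Shifting the bias moves the boundary into a gap between them, and scaling then removes the curvature penalty.

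### 3.2 Where the Equivalence Ends

Call a training method *margin-convex* if it minimizes $\sum_i\psi(m_i,\nu)$, where $\psi$ is real-valued, convex in $m$ and strictly increasing in $\nu$. This includes $J_\alpha$ for every $\alpha>0$. It also includes $l_2$ adversarial training, for which $\psi=\ell(m-\epsilon\nu)$, and Gaussian augmentation.

**Proposition 3.2** (A tight example in the plane). *Fix $\lambda>0$ and $F\in\{F_\nabla,F_H\}$. For infinitely many $N$ there is a non-separable data set in $\mathbb R^2$ with $T=O(\sqrt N\log^4N)$ on which every recalibration $\theta$ of every margin-convex minimizer has*

$$F(\theta)\ge(1-o(1))N\log2 .$$

*The classifiers differ as well.*

*(a) For $F_\nabla$, an optimal model makes $O(\log^4N)$ errors, whereas $\theta$ makes $\Omega(\sqrt N)$.*

*(b) For $F_H$, suppose $\theta$ has accuracy at least $3/4$. Then the distance from the data to the decision boundary is $\Omega(\sqrt N)$ times larger for an optimal model than for $\theta$.*

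See Appendix B for the proof.

## 4 Limits for All Efficient Methods

A better equivalence might still be obtained by transforming the data, training several models, or post-processing them in other ways. Our main result excludes every such procedure that runs in polynomial time.

**Proposition 4.1** (The exponent $1/2$ is optimal). *Fix a rational $\lambda>0$, a number $\epsilon\in(0,1/2)$, and $F\in\{F_\nabla,F_H\}$. Given non-separable data with $O(\log N)$-bit entries, it is NP-hard to distinguish*

$$T\le N^{1/2+\epsilon}\qquad\text{from}\qquad T\ge(1-\epsilon)N\log2 .$$

*The same holds if the bias is fixed to zero. Consequently, unless P = NP, neither objective can be approximated in polynomial time within $N^{a}$ for any $a<1/2$.*

Together with Proposition 3.1, this locates a threshold. If $T\le N^{1/2-\epsilon}$, Jacobian regularization with recalibration makes the average objective $F/N$ tend to zero. If $T$ may be as large as $N^{1/2+\epsilon}$, no efficient method always improves on the zero model by a constant fraction. The two regularizers are hard for different reasons.

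**Curvature regularization:** The penalty forbids instances near the boundary. A row of $\Theta(\sqrt N)$ evenly spaced instances therefore forces the boundary to pass on one side of the whole row, since passing through it costs $\Omega(N)$ in loss. The choice of side encodes a Boolean variable. The reduction is in Appendix C.

**Input-gradient regularization:** This penalty essentially counts errors. A local gadget cannot force a Boolean choice at a large cost, because the average of two models errs only where one of them does. We use the following global construction instead.

**Lemma 4.1** (A gap for sparse solutions). *For every $\epsilon>0$ there is a polynomial-time map from positive 1-in-3-SAT instances to the following objects:*

- *integers $K,Q$ with $1/\epsilon\le Q\le K^\epsilon$, where $K$ exceeds any prescribed constant;*
- *at most $\bar n:=K^2Q^{17}$ affine functions $\phi_j$ of at most $\bar n$ variables $u_i$, with coefficients in $\{-1,0,1\}$;*
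- *a set $I$ of variable indices.*

*If the instance is satisfiable, some 0/1 vector $\mathbf u$ has all $\phi_j(\mathbf u)\ge0$ and at most $Q^3$ ones in $I$.*

*If it is not, every real $\mathbf u$ with all $\phi_j(\mathbf u)\ge-\bar n^{-2}$ has $u_i\ge1/(KQ^3)$ for more than $K/4$ indices $i\in I$.*

Up to powers of $Q$, the gap is $K$, the inverse threshold is $K$, and the size is $K^2$. These three orders together yield the exponent $1/2$.

The variables are local probability tables, as in the Sherali–Adams hierarchy [12], for hashed partial sums of an assignment. The hashes come from the expanders of Guruswami, Umans and Vadhan [13], in the additive form noted by Cheraghchi [14]. We modify them so that the seed can be changed one output symbol at a time, which keeps the size near $K^2$. Reading sparse tables as short lists follows [11] and is also in the spirit of [15]. Lemma 4.1 is proved in Appendix D and applied in Appendix E.

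**Scope:** The lower bounds apply to final-layer training of DNNs, since single-layer perceptrons are a special case. The upper bounds are proved only for single-layer models, and the one for $F_H$ uses the bias. All results concern the worst case. In our examples $\lambda\nu^2$ is polynomially large at the optimum. This is unavoidable, because $\mathcal L\le F\le(1+\lambda\nu^2)\mathcal L$.

## 5 Conclusions

This paper measures the effect of the confidence factor that distinguishes the regularizers of [1]. In the setting of their equivalence:

- We have shown that Jacobian regularization simulates input-gradient and curvature regularization within $\tilde O(\sqrt N)$.
- We have shown that this factor is attained in the plane, against every margin-convex method.
- We have shown that improving its exponent by any efficient method is NP-hard, although adversarial training is convex for these models.

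## References

[1] Y. Guo, L. Chen, Y. Chen, and C. Zhang, "On connections between regularizations for improving DNN robustness," arXiv:2007.02209, 2020.

[2] D. Jakubovitz and R. Giryes, "Improving DNN robustness to adversarial attacks using Jacobian regularization," in *ECCV*, 2018.

[3] M. Hein and M. Andriushchenko, "Formal guarantees on the robustness of a classifier against adversarial manipulation," in *NeurIPS*, 2017.

[4] A. S. Ross and F. Doshi-Velez, "Improving the adversarial robustness and interpretability of deep neural networks by regularizing their input gradients," in *AAAI*, 2018.

[5] S.-M. Moosavi-Dezfooli, A. Fawzi, J. Uesato, and P. Frossard, "Robustness via curvature regularization, and vice versa," in *CVPR*, 2019.

[6] J. Platt, "Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods," in *Advances in Large Margin Classifiers*, 1999.

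[7] S. Wager, S. Wang, and P. Liang, "Dropout training as adaptive regularization," in *NeurIPS*, 2013.

[8] D. P. Helmbold and P. M. Long, "On the inductive bias of dropout," *JMLR*, 2015.

[9] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Machine Learning*, 2010.

[10] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358.

[11] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *JCSS*, 1997.

[12] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[13] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *JACM*, 2009.

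[14] M. Cheraghchi, *Applications of Derandomization Theory in Coding*, Ph.D. thesis, EPFL, 2010.

[15] OpenAI, manuscript on polynomial-factor hardness of the closest vector problem, 2026.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] T. J. Schaefer, "The complexity of satisfiability problems," in *STOC*, 1978.

[18] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, 1990.

## Appendix A: Proof of Proposition 3.1

We use the following elementary bounds throughout, where $p=1/(1+e^{-m})$ and $c\ge1$:

$$\max(0,-m)\le\ell(m)\le\max(0,-m)+e^{-|m|},\qquad \ell(cm)\le c\,\ell(m),\qquad \ell(m-1)\le e\,\ell(m),$$

$$1-p\le\ell(m)\le e^{-m},\qquad \tfrac14e^{-|m|}\le p(1-p)\le e^{-|m|}.$$

If $F\le N\log2$, some margin lies in $[-N\log 2,0]$, which bounds $\nu$. Both labels occur, which then bounds $b$. So the minimum $T$ is attained.

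*Proof of (a).* An error has $(1-p_i)^2\ge1/4$, which gives the lower bound. For the upper bound, $\sum_i(1-p_i)^2\le\mathcal L$, so

$$F_\nabla\le\mathcal L+4\mathcal L\cdot\frac{\lambda\nu^2}4\le J_{\lambda/4}+J_{\lambda/4}^2 .$$

*Proof of (b).* If $T>\sqrt N$, take $c=0$. Otherwise let $\theta^*$ minimize $F_H$, and put $\Lambda=\lambda\|\mathbf v^*\|_2^2$. Let $r\ge1$ be the least integer with $\Lambda\le N^{r+2}$. We claim that

$$\mathcal L(\theta^*/r)\le T/r+1,\qquad T/r\ge\log2,\qquad r\le N. \tag{1}$$

This is clear for $r=1$. For $r\ge2$ we have $\Lambda>N^{r+1}\ge4TN^r$. Since $\Lambda e^{-|m_i^*|}/4\le T$, every $|m_i^*|$ is at least $r\log N$. Thus $\ell(m_i^*/r)\le\ell(m_i^*)/r+1/N$. Some instance is an error, so $T\ge r\log N$. This proves (1).

Put $\alpha=\lambda N^{-r-2}$, so that $J_\alpha(\theta^*/r)\le T/r+2$. Let $\theta$ minimize $J_\alpha$ within an additive error of 1. Take an integer $U$ with $J_\alpha(\theta)\le U\le J_\alpha(\theta)+2$. Then

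$$\mathcal L(\theta)\le U\le 9T/r,\qquad \lambda\nu^2\le UN^{r+2}.$$

Since $\ell(2)>1/8$, fewer than $8U$ instances have $m_i<2$. Consider the $8U+1$ shifts $\beta=j/(4U)$ with $|j|\le4U$. Each of these instances has $|m_i+y_i\beta|<1/(8U)$ for at most one shift. All other instances keep a margin of at least 1. Hence some shift gives $|m_i+y_i\beta|\ge1/(8U)$ for all $i$.

Recalibrate with this shift and with

$$c=8U\lceil(r+6)\log N\rceil\le576\,T\log N\le N^3 .$$

The new loss is at most $ecU$. Every new $p_i(1-p_i)$ is at most $N^{-r-6}$, so the penalty is at most $c^2UN^{r+2}\cdot N^{-r-5}\le cU$. Therefore $F_H\le4cU=O(T^2\log N)$.

*Proof of (c).* The ellipsoid method [16] minimizes each required $J_\alpha$ within additive error 1 in polynomial time. It applies because $J_\alpha$ is convex and its relevant sublevel set has an explicit radius of polynomial bit length. For $F_H$ we try every $r$. We then output the best candidate, including the zero model, comparing values to additive error 1.

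The ratio is $O(\min\{T,N/T\})$ for $F_\nabla$ and $O(\min\{T\log N,N/T\})$ for $F_H$. ∎

## Appendix B: Proof of Proposition 3.2

**A common construction.** All our data sets are built from linear forms in variables $(s,u_1,\dots,u_n)$ and from scales $\tau_0,\dots,\tau_n>0$. To the given forms we append the form $-s$. We then append *bulk* copies of the form $s$ until there are $N/2$ forms.

A form $z_0s+\sum_jz_ju_j$ yields two instances, $(\mathbf x,+1)$ and $(-\mathbf x,-1)$, where $\mathbf x=(\tau_jz_j)_j$. Put $s=\tau_0v_0$ and $u_j=\tau_jv_j$. A form with value $\phi$ then has the two margins $\phi\pm b$, the smaller of which is at most $\phi$. The forms $s$ and $-s$ make the data non-separable.

We say that the data have *strength* $X$ if $\tau_0$ is a power of two with $X\le\lambda/\tau_0^2\le4X$. In that case $\lambda\nu^2\ge Xs^2$. If a fraction $1-\rho$ of the forms are bulk and $0<\sigma\le1$, convexity of $\ell$ gives

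$$s\le\sigma\quad\Longrightarrow\quad F\ge(1-\rho)N(\log2-\sigma/2). \tag{2}$$

For $N=2M^2$, the *comb* on a variable $u$ consists of the $6M+1$ forms $u-ts/M$, for integers $|t|\le3M$.

**Lemma B.1.** *Let $N=2M^2$ be large. Suppose that the data have strength $N^2$, contain the comb on $u$, and have at least half of their forms in the bulk. If $F_H\le N\log2$ and $s>1/\log N$, then*

$$|m_i|\ge\tfrac12\log N\ge4\ \text{ for all }i,\qquad |b|<s,\qquad s\ge4,\qquad |u|>2s .$$

*Proof.* The first claim follows from $(N^2/\log^2N)\,e^{-|m_i|}/4\le N$.

If $|b|\ge s$, at least $N/4$ bulk instances have margin at most $-4$, and the loss is at least $N$. Thus $|b|<s$, and $s\ge s-|b|\ge4$.

Suppose $|u|\le2s$. Then $u-|b|\in[-3s,2s]$, so some comb margin has absolute value at most $s/(2M)$. This forces $s\ge8M$. The forms with $t=2M+j$, $1\le j\le M$, are at most $-js/M$. Their total loss is at least $sM/2\ge2N$, a contradiction. ∎

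*Proof of Proposition 3.2.* Use one variable $u$, its comb, and the outlier form $-Du$ with $D=6M+1$. Let $\tau_1=\tau_0=\tau$. Use strength $N^2$ for $F_H$ and strength $4M\log^2N$ for $F_\nabla$.

*The optimum is small.* Take $s=4\log N$, $u=4s$ and $b=0$. All margins have absolute value at least $s$, there are four errors, and $\mathcal L=O(M\log N)$. The curvature penalty is $o(1)$, and the input-gradient penalty is $O(M\log^4N)$.

*Margin-convex minimizers have $|u|\le|s|$.* Fix $s$, $b$ and the second argument $\nu$ of $\psi$. Let $f(m)=\psi(m+b,\nu)+\psi(m-b,\nu)$, which is convex. The part of the objective that depends on $u$ has, almost everywhere, the derivative

$$\sum_{|t|\le3M}\big[f'(u-ts/M)-f'(-Du)\big].$$

Every term is nonnegative for $u\ge|s|$ and nonpositive for $u\le-|s|$. Clipping $u$ to $[-|s|,|s|]$ therefore does not increase this part. If it changes $u$, it also strictly decreases $\nu$. So every minimizer has $|u|\le|s|$, and recalibration preserves this property.

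*Such models have a large objective.* If $s\le1/\log N$, apply (2). Otherwise Lemma B.1 gives $F_H>N\log2$. For $F_\nabla$, at least $2M$ comb forms are nonpositive, so the penalty is at least $4M\cdot2M/4=N$.

*Part (a).* Any model with $|u|\le|s|$ has at least $2M$ nonpositive comb forms. An optimal model has $s>1/\log N$ by (2), so each of its errors costs at least $M$. It therefore makes $O(\log^4N)$ errors.

*Part (b).* Lemma B.1 applies to an optimal model. Its loss is at least $3M|u|$, from the outlier if $u>0$ and from the comb if $u<0$. Hence $2s<|u|=O(\log N)$, and every distance $|m_i|/\nu$ is $\Omega(\tau)$.

If $\theta$ has accuracy at least $3/4$, the bulk forces $|b|<s$. Some comb margin is then at most $s/(2M)$ in absolute value. Since $\nu\ge s/\tau$, that instance lies within $\tau/(2M)$ of the boundary. ∎

## Appendix C: Proof of Proposition 4.1 for Curvature Regularization

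*Proof.* Take a 3-SAT formula with $q$ variables and at most $8q^3$ clauses, each with exactly three literals. Let $M\ge q^{2/\epsilon}$ be a sufficiently large integer of polynomial size, and let $N=2M^2$.

Use the construction of Appendix B with equal scales and strength $N^2$. Include the comb on each of $u_1,\dots,u_q$. For each clause include the form

$$N(5s\pm u_{j_1}\pm u_{j_2}\pm u_{j_3}),$$

with the signs of its literals. The fraction of non-bulk forms is $O(M^{-1/2})$.

Suppose the formula is satisfiable. Set $s=4\log N$ and $b=0$, and set $u_j=\pm4s$ according to a satisfying assignment. Every clause form is at least $Ns$, and every margin has absolute value at least $s$. The penalty is at most $4N^2(1+16q)s^2\cdot N^{-3}=O(1)$. The loss is $O(qM\log N)$. Hence $T\le N^{1/2+\epsilon}$.

Conversely, suppose $F_H(\theta)<(1-\epsilon)N\log2$. By (2), $s>1/\log N$. Lemma B.1 gives $s\ge4$ and $|u_j|>2s$ for all $j$. If the signs of the $u_j$ falsified a clause, its form would be below $-Ns$ and the loss would exceed $N$. So these signs satisfy the formula. ∎

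## Appendix D: Proof of Lemma 4.1

Positive 1-in-3-SAT asks for an assignment that makes exactly one variable true in each of $d$ given triples. It is NP-complete [17]. Let $\mathbf a_j\in\mathbb F_3^d$ be the incidence vector of variable $j$. Then $\xi\in\{0,1\}^q$ is a solution exactly when $\sum_j\xi_j\mathbf a_j=\mathbf 1$ in $\mathbb F_3^d$. We may assume $d\ge2$, and we pad with zero vectors so that $q\ge d$ is a power of two.

Place the variables at the leaves of a complete binary tree. The *state* of a node under $\xi$ is the sum of $\xi_j\mathbf a_j$ over the leaves below it. A vector is *attainable* at a node if it is the state of that node for some $\xi$.

Fix an integer $k\ge\max\{2,2/\epsilon\}$. Let $\kappa$ be a power of 3 in $[q^C,3q^C)$, where $C$ is a sufficiently large constant. Set

$$\eta=1/\kappa,\qquad h=\kappa^k,\qquad Q=\kappa^{k+2},\qquad K=h^k .$$

Then $1/\epsilon\le Q\le K^\epsilon$, $Q^k\le KQ^2$, and $dhk/Q\le\eta\le1/8$.

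### D.1 Hashes

Let $\mathbb F=\mathbb F_Q$ and $\mathbb K=\mathbb F[Y]/(E)$, where $E$ is irreducible of degree $d$. In fixed characteristic, such an $E$ can be found in deterministic polynomial time [18]. We identify states with elements of $\mathbb K$ through their coefficients. For $z\in\mathbb F$, let $\mathrm{ev}_z$ evaluate the reduced representative at $z$.

The next lemma is the expansion theorem of [13] with nonzero multipliers inserted. We repeat their argument to check that the multipliers do no harm.

**Lemma D.1.** *Let $c_0,\dots,c_{k-1}\in\mathbb K$ be nonzero, and let $\Gamma_z(f)=(\mathrm{ev}_z(c_rf^{h^r}))_{r<k}$. If $S\subseteq\mathbb K$ and $|S|\le K$, then $\mathbb E_z|\Gamma_z(S)|\ge(1-\eta)|S|$.*

*Proof.* Let $a=Q-dhk$. Suppose there are fewer than $a|S|$ points $(z,\Gamma_z(f))$ with $z\in\mathbb F$ and $f\in S$. By counting coefficients, some nonzero polynomial

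$$R=\sum_{i<|S|}R_i(Y)\prod_{r<k}Y_r^{i_r},\qquad\deg R_i<a,$$

vanishes on all of them. Here the $i_r$ are the base-$h$ digits of $i$. Since $E$ has no root in $\mathbb F$, we may divide by $E$ until some $R_i$ is nonzero modulo $E$.

For $f\in S$, substitute for $Y_r$ the reduced representative of $c_rf^{h^r}$. The result has degree below $Q$ and vanishes on $\mathbb F$, so it is zero. Modulo $E$, this says that $f$ is a root of

$$\sum_{i<|S|}\Big(R_i\prod_rc_r^{i_r}\Big)Z^i .$$

This is a nonzero polynomial over $\mathbb K$ of degree below $|S|$ with $|S|$ roots, a contradiction. ∎

Write $\mathrm{ev}_z(f)=\mathrm{Tr}_{\mathbb K/\mathbb F}(\omega_zf)$, where $\omega_z\ne0$. Define the *probes*

$$g_{r,y,z}(f)=\mathrm{Tr}_{\mathbb K/\mathbb F}(\omega_y\omega_zf^{h^r}),\qquad r<k,\quad y,z\in\mathbb F .$$

They are additive, because $h$ is a power of 3. They are also symmetric in $y$ and $z$, and we index them by $r$ and the unordered pair $\{y,z\}$. Let $A_{y,z}=\{g_{r,y,z}:r<k\}$.

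We join $A_0=A_{y,z}$ to $A_{2k}=A_{y',z'}$ by a path. First replace $y$ by $y'$ in one probe at a time, and then replace $z$ by $z'$ in the same way. The sets $A_j$ arising on these paths are called *fingerprints*. By symmetry there are at most $(k+1)Q^3$ of them. We regard each as a map from $\mathbb K$ to $\mathbb F^k$.

Lemma D.1 applies to the first half of the path with seed $z$, and to the second half with seed $y'$. Thus, for independent uniform $y,z,y',z'$,

$$\mathbb E|A_j(S)|\ge(1-\eta)|S|\qquad(0\le j\le2k,\ |S|\le K). \tag{3}$$

Let $\mu$ be a distribution on at most $K$ states, ordered by weights $w_1\ge w_2\ge\cdots$. Decode a value of $A_j$ as the first state having that value. Among the first $l$ states, (3) shows that at most $\eta l$ are decoded wrongly in expectation. Summation by parts gives

$$\mathbb E\,\Pr_{\sigma\sim\mu}[\sigma\text{ is decoded wrongly from }A_j(\sigma)]\le\sum_l(w_l-w_{l+1})\eta l=\eta. \tag{4}$$

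### D.2 The System of Inequalities

A *coordinate* is a pair $(t,g)$ of a node and a probe. Its intended value is $g$ applied to the state of $t$. A *view* is any subset of a set

$$(\{t,t'\}\times A)\cup\{c_1,c_2,c_3\},$$

where $t,t'$ are nodes, $A$ is a fingerprint, and the $c_i$ are coordinates.

The variables are the entries of a table $P_W$ on $\mathbb F^W$ for each view $W$, and of a table on $\{0,1\}$ for each leaf. Every table must be nonnegative and sum to one. We impose four further kinds of equations, writing each scalar equation as two inequalities.

1. If $W'\subsetneq W$, then $P_{W'}$ is the marginal of $P_W$.
2. If $W$ involves only leaf $j$, then $P_W$ is the image of that leaf's table under $\xi_j\mapsto(g(\xi_j\mathbf a_j))_{(j,g)\in W}$.
3. If $t$ has children $t_0,t_1$ and $G=A\cup\{g\}$, then $P_{\{t\}\times G}$ is the image of $P_{\{t_0,t_1\}\times G}$ under addition of the children's values.
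4. At the root $t$, each $P_{\{t\}\times A}$ is the point mass at $A(\mathbf 1)$.

Let $I$ index the entries of the tables $P_{\{t\}\times A_{y,z}}$, over all $t,y,z$.

There are $O_k(q^5Q^9)$ views. Each has $O_k(1)$ subviews and at most $Q^{2k+3}\le K^2Q^7$ entries. For large $C$, the numbers of variables and inequalities are thus at most $\bar n$.

A satisfying assignment gives a solution consisting of point masses. It has at most $2qQ^2\le Q^3$ ones in $I$. This proves the first assertion of the lemma.

### D.3 Decoding a Sparse Solution

Suppose that $\mathbf u$ violates no inequality by more than $\bar n^{-2}$, and that at most $K/4$ entries in $I$ reach $1/(KQ^3)$. We show that the instance is satisfiable.

Replace each table by its normalized positive part. This changes it by at most $3/\bar n$ in $l_1$ norm. All tables are now probability distributions, and conditions 1–4 hold within total variation distance $7/\bar n\le\eta$.

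Each table $P_{\{t\}\times A_{y,z}}$ has at most $KQ^2$ entries. It therefore has mass at most $1/Q+3/\bar n\le\eta$ outside some set $X_{t,y,z}$ of at most $K/4$ values.

For a distribution $\mu$ on states, define

$$e_t(\mu,A)=\max_g\ \mathrm{TV}\big(P_{\{t\}\times(A\cup\{g\})},\ \text{law of }(g'(\sigma))_{g'\in A\cup\{g\}}\text{ for }\sigma\sim\mu\big).$$

**Claim.** *There is a constant $C_0=C_0(k)$ with the following property. Every node $t$ of height $l$ has a distribution $\mu_t$ on at most $K$ attainable states such that $\mathbb E_{y,z}\,e_t(\mu_t,A_{y,z})\le C_0^l\eta$.*

The constant $C_0$ will not depend on $C$. We choose $C$ so large that $C_0^{\log_2q}\eta\le1/4$.

At a leaf, the claim follows from condition 2. Now let $t$ have children $t_0,t_1$, whose distributions $\mu_0,\mu_1$ satisfy the claim with bound $\gamma=C_0^{l-1}\eta$. Draw a random path $A_0,\dots,A_{2k}$, and put $B_j=\{t_0,t_1\}\times A_j$. Let $\delta_j$ be the sum of the decoding error probabilities of $\mu_0$ and $\mu_1$ under $A_j$. By (4), $\mathbb E\delta_j\le2\eta$.

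*Step 1: couple the children.* Put $e_i=e_{t_i}(\mu_i,A_0)$. The marginal of $P_{B_0}$ for child $i$ is within $e_i+\eta$ of the law of $A_0(\sigma_i)$, where $\sigma_i\sim\mu_i$. Sample from $P_{B_0}$, and use an optimal coupling for each marginal to produce $\sigma_0$ and $\sigma_1$. This defines a coupling $\pi$ of $\mu_0$ and $\mu_1$ that depends only on $(y,z)$.

For a view $W$ on the children, let $\mathrm{err}(W)$ be the total variation distance between $P_W$ and the law of the coordinates in $W$ under $\pi$. By construction,

$$\mathrm{err}(B_0)\le e_0+e_1+2\eta .$$

*Step 2: remove or add a coordinate.* For $W'\subseteq W$, condition 1 gives

$$\mathrm{err}(W')\le\mathrm{err}(W)+\eta. \tag{5}$$

Suppose also that $W\cup\{c\}$ is a view, and that under $\pi$ the coordinate $c$ equals a function of $W'$ except with probability $\delta$. Then

$$\mathrm{err}(W\cup\{c\})\le\mathrm{err}(W)+\mathrm{err}(W'\cup\{c\})+2\delta+2\eta. \tag{6}$$

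To see this, overwrite $c$ by that function in both laws. The law under $\pi$ moves by at most $\delta$. The table moves by at most $\delta+\mathrm{err}(W'\cup\{c\})+\eta$. The two overwritten laws are images of their $W$-marginals under the same map, and those marginals differ by at most $\mathrm{err}(W)+\eta$.

*Step 3: move along the path.* Let $\Delta_j=\max_c\mathrm{err}(B_j\cup\{c\})$, where $c$ ranges over the coordinates of the children. Under $\pi$, any coordinate of $t_i$ is a function of $\{t_i\}\times A_j$ except with probability at most $\delta_j$. So (6) gives

$$\Delta_0\le2(e_0+e_1)+2\delta_0+4\eta,\qquad\mathbb E\Delta_0\le12\gamma .$$

Consider any subview of $B_j\cup\{c_1,c_2,c_3\}$ on the children. Applying (6) twice and then (5) bounds its error by

$$3\Delta_j+4\delta_j+5\eta. \tag{7}$$

The fingerprint $A_{j+1}$ has at most one new probe, so $B_{j+1}\cup\{c\}$ is such a subview. Hence $\mathbb E\Delta_{j+1}\le3\,\mathbb E\Delta_j+13\eta$. For $j=2k$, the bound (7) also covers $\{t_0,t_1\}\times(A_{2k}\cup\{g\})$ for every probe $g$.

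Let $\mu$ be the law of $\sigma_0+\sigma_1$ under $\pi$. It is supported on attainable states, since the children have disjoint sets of leaves. Condition 3 and the additivity of the probes give

$$\mathbb E\,e_t(\mu,A_{y',z'})\le C_1\gamma$$

for some $C_1=C_1(k)$. Since $\mu$ depends only on $(y,z)$, we can fix $(y,z)$ so that this bound holds on average over $(y',z')$.

*Step 4: shorten the list.* Let $S$ be the set of $\sigma\in\mathbb K$ with $A_{y',z'}(\sigma)\in X_{t,y',z'}$ for at least half of the pairs $(y',z')$. By Markov's inequality, $\mu$ has mass at most $2(C_1+1)\gamma$ outside $S$.

If $S$ contained a set $S'$ of size $K$, then (3) would give

$$(1-\eta)K\le\mathbb E|A_{y',z'}(S')|\le K/4+K/2,$$

which is false. Thus $|S|<K$.

Set $C_0=3C_1+2$. Our choice of $C$ ensures $\mu(S)\ge3/4$. Let $\mu_t$ be $\mu$ conditioned on $S$. Its average error is at most $C_1\gamma+2(C_1+1)\gamma=C_0\gamma$, which proves the claim.

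*The root.* Draw $\sigma$ from the distribution of the root, and draw $y,z$ uniformly. By the claim and condition 4, $A_{y,z}(\sigma)=A_{y,z}(\mathbf 1)$ with probability at least $3/4-\eta$. For a fixed $\sigma\ne\mathbf 1$, applying (3) to $\{\sigma,\mathbf 1\}$ bounds this probability by $2\eta<3/4-\eta$. So $\mathbf 1$ is attainable at the root, and the instance is satisfiable. ∎

## Appendix E: Proof of Proposition 4.1 for Input-Gradient Regularization

*Proof.* Apply Lemma 4.1 with parameter $\epsilon/23$, and let $N=2Q\bar n=2K^2Q^{18}$. Use the construction of Appendix B with strength $X=16NQ^2/K$ and with $\tau_j=N$ for $j\ge1$. The forms are

$$s-KQ^3u_i\quad(i\in I),\qquad\qquad s+N^3\,s\,\phi_j(\mathbf u/s)\quad(\text{all }j),$$

where $s\,\phi_j(\mathbf u/s)$ denotes the homogenization of $\phi_j$. The fraction of non-bulk forms is at most $3/Q$.

Suppose the instance is satisfiable. Set $s=\log N$ and $b=0$, and let $\mathbf u$ be $s$ times the 0/1 solution. At most $2Q^3+2$ margins are below $s$, and these are at least $-KQ^3s$. Also $\lambda\nu^2\le(4X+\lambda)s^2$, where $X=32KQ^{20}$. Therefore

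$$T=O(KQ^{23}\log^2N)\le N^{1/2+\epsilon}$$

for large $K$, because $K\le\sqrt N$ and $Q^{23}\le K^\epsilon$.

Suppose the instance is not satisfiable, and take any model. There are three cases.

- If $s\le1/Q$, then (2) and $Q\ge23/\epsilon$ give $F_\nabla\ge(1-\epsilon)N\log2$.
- If $s>1/Q$ and some $\phi_j(\mathbf u/s)<-\bar n^{-2}$, then the corresponding form is at most $s(1-4Q^2N)\le-N$. The loss is at least $N$.
- Otherwise Lemma 4.1 applies to $\mathbf u/s$, so more than $K/4$ of the forms $s-KQ^3u_i$ are nonpositive. Each gives an error, for which $(1-p)^2\ge1/4$. The penalty is at least $XQ^{-2}\cdot K/16=N$.

Hence $T\ge(1-\epsilon)N\log2$.

Here and in Appendix C, the model built from a satisfying assignment has $b=0$. Both reductions therefore also apply when the bias is fixed to zero. ∎
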